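# What Are Repeated Activations Worth in Online Influencer Marketing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online influencer marketing with persistence, a marketer spends $N$ trials on $K$ influencers in order to activate as many distinct users as possible. Activating a user again earns nothing, yet Good–Turing algorithms depend on seeing it happen. When an activation is a subscription, repeats cannot be seen. We ask what they are worth as information, and answer the question for disjoint power-law audiences. Suppose that $N/K$ selections of an influencer produce about $G$ activations among $D$ distinct users. If influencer fatigue is known or absent, the minimax regret is of order $K$ with repeats and $K\log^2D$ without them. If fatigue is unknown, it is of order $K(1+D/G^{2/3})$ with repeats and $KD^{1/3}$ without them. All four rates are tight up to constants. We also find the exact limiting regret of the greedy Good–Turing policy.

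## 1 Introduction

Many advertising campaigns reach their market through a few influential people, each of whom is asked to post several times. Such a campaign is judged by the number of different users it converts. Every post depletes its author's audience, so the marketer must keep deciding whose audience has the most left to give.

Lagrée, Cappé, Cautis and Maniu [8] formalized this as *online influencer marketing with persistence* (OIMP). Building on Bubeck, Ernst and Garivier [3], they estimate an influencer's *remaining potential* with the Good–Turing statistic [5], which counts the users activated exactly once. They also allow influencers to lose effectiveness according to a known fatigue function.

In their model, persistence applies to the reward but not to the feedback. A converted user brings no further reward, but is reported each time a post would have converted them again. This is realistic for retweets. For subscriptions or installations it is not: each user appears once, and the Good–Turing statistic reduces to the average past reward. How many users does the marketer lose when repeats are invisible?

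Existing guarantees do not separate the two kinds of feedback. Good-UCB uses repeats and has regret $O(\sqrt{KN\log N})$ [3]. Algorithms for rotting bandits use only rewards and have a bound of the same order [14]. On power-law audiences, such a bound can exceed the reach of the whole campaign.

**Our contribution.** We determine the minimax regret on power-law audiences, against an adaptive oracle that knows every activation probability. With $G$ and $D$ as in the abstract, it has the following order.

| | fatigue known or absent | fatigue unknown |
|---|---|---|
| **all activations seen** | $K$ | $K(1+D/G^{2/3})$ |
| **first activations only** | $K\log^2 D$ | $KD^{1/3}$ |

With the information assumed in [8], the marketer loses only a bounded number of users per influencer, although the reach grows without bound. Hiding repeats then costs a squared logarithm. When fatigue is unknown, hiding them costs a polynomial factor, because users who keep responding also measure the influencer's fatigue.

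## 2 Setting

### 2.1 Background

Each influencer $k\in[K]$ has a countable support $A_k$. As in the analyses of [3, 8], the supports are disjoint and one influencer is selected per trial. At its $s$-th selection, $k$ activates each $u\in A_k$ with probability $\gamma_k(s)p(u)$, independently over nodes and selections. The function $\gamma_k$ is its *fatigue*.

Let $S_{k,s}$ be the activated set, and let $Y_{k,s}$ be the number of its nodes activated for the first time. The remaining potential after $n$ selections is
$$R_{k,n}=\gamma_k(n+1)\sum_{u\in A_k}p(u)\,\mathbf 1\{u\notin S_{k,1}\cup\dots\cup S_{k,n}\}.$$
It is the conditional mean of $Y_{k,n+1}$ and is non-increasing in $n$. We write $v_k(n)=\mathbb ER_{k,n}$, and omit $k$ when discussing one influencer.

### 2.2 Power-law audiences

The retweet probabilities measured in [8] are strongly skewed. We idealize them by a power law.

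**Definition 1.** Fix $a\in(0,1)$, $\kappa\in[0,1)$ and $b\ge2$. An instance is *admissible* if, for all $k$, all $x\in(0,1]$ and all $s\geq1$,
$$\lfloor x^{-a}/b\rfloor\le\#\{u\in A_k:p(u)\ge x\}\le bx^{-a},\tag{Z}$$
$$s^{-\kappa}/b\le\gamma_k(s)\le\min(1,bs^{-\kappa}),\qquad0\le\gamma_k(s)-\gamma_k(s+1)\le bs^{-\kappa-1}.\tag{F}$$

Condition (Z) holds for the Zipf probabilities $i^{-1/a}$, $i\geq1$. Condition (F) covers the absence of fatigue ($\kappa=0$) and the function $1/\sqrt s$ used in [8] ($\kappa=1/2$).

Put $G_n=n^{1-\kappa}$ and $D_n=G_n^a$. Up to constants, these are the expected numbers of activations and of distinct activated nodes after $n$ selections. Throughout,
$$m=\lfloor N/K\rfloor,\qquad G=G_m,\qquad D=D_m.$$

### 2.3 OIMP with and without repeats

**Problem 1.** A policy knows $N,K,a,\kappa,b$ and the functions $\gamma_k$. After each selection it observes either $S_{k,s}$ (*full feedback*) or only $Y_{k,s}$ (*first-activation feedback*). Its *reach* is the number of distinct nodes activated in $N$ trials. Its *regret* is its shortfall in expected reach against the best policy that knows the instance and has full feedback. Find the minimax regret over admissible instances.

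Constants $c,C$, and those implied by $\asymp$, depend only on $a,\kappa,b$. The number $K\ge2$ is arbitrary, and $m$ exceeds a constant. For a random variable $X$, the notation $X\preceq x$ means that $\|X\|_r\le C_rx$ for every $r\ge2$.

## 3 Algorithm

### 3.1 Estimators of the remaining potential

Let $\Gamma_n=\sum_{s\le n}\gamma(s)$, and let $H_n$ count the nodes activated exactly once in $n$ selections. With full feedback we use
$$\hat R^{(1)}_n=\gamma(n+1)H_n/\Gamma_n .$$
Without fatigue, this is the estimator of [8].

With first activations only, we fit a polynomial of logarithmic degree to the second half of the reward sequence and evaluate it at the endpoint. Let $P_j$ be the Legendre polynomials and $\Phi_d(x)=\sum_{j<d}(2j+1)P_j(2x-1)$. For every polynomial $Q$ of degree less than $d$,
$$\int_0^1\Phi_dQ=Q(1),\qquad\int_0^1\Phi_d^2=\max_{[0,1]}|\Phi_d|=\Phi_d(1)=d^2.\tag1$$
Take $d=\lceil2\log_2n\rceil$, $n'=\lfloor n/2\rfloor$ and $x_s=(\Gamma_s-\Gamma_{n'})/(\Gamma_n-\Gamma_{n'})$. The estimator is
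$$\hat R_n^{(2)}=\sum_{s=n'+1}^n\omega_s\frac{\gamma(n+1)}{\gamma(s)}Y_s,\qquad\omega_s=\int_{x_{s-1}}^{x_s}\Phi_d .$$

Two more estimators appear in Section 5. The relative errors of the four will be of order
$$\varepsilon_1(n)=D_n^{-1/2},\quad\varepsilon_2(n)=D_n^{-1/2}\log(en),\quad\varepsilon_3(n)=\max(D_n^{-1/2},G_n^{-1/3}),\quad\varepsilon_4(n)=D_n^{-1/3}.$$

### 3.2 Greedy selection

Given an estimator and its error function $\varepsilon$, define checkpoints
$$t_0=\lceil m/\log m\rceil,\qquad t_{j+1}=t_j+\lceil\varepsilon(t_j)t_j\rceil .$$

**Algorithm 1.**

1. Select every influencer $t_0$ times.
2. Give an influencer selected $n\in[t_j,t_{j+1})$ times the index $\beta_{k,n}=\hat R_{k,t_j}$.
3. At each remaining trial, select an influencer of largest index.

With $\hat R^{(1)}$ we instead refresh the index at every selection, so that $\beta_{k,n}=\hat R^{(1)}_{k,n}$. We call this policy *GT-Greedy*. It does not use $a$, $\kappa$ or $b$.

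## 4 Analysis

### 4.1 Accuracy of the estimators

Write $q_n(p)=\prod_{s\le n}(1-\gamma(s)p)$ and $M_j(n)=\sum_up(u)^jq_n(p(u))$. Splitting $(0,1]$ dyadically and using (Z) gives
$$\sum_up(u)^je^{-zp(u)}\le C_jz^{a-j}\qquad(j\ge1,\ z>0).\tag2$$
Replacing the factors of $q_n$ by exponentials one at a time gives
$$0\le e^{-p\Gamma_n}-q_n(p)\le2p^2\Gamma_ne^{-p\Gamma_n}.\tag3$$
Also $\Gamma_n\asymp G_n$, $\gamma(n)\asymp G_n/n$ and $\lambda:=\sum_up(u)\asymp1$.

**Lemma 1.** *For $n\ge1$ and each fixed $j\geq1$, we have $M_j(n)\asymp G_n^{a-j}$, and*
$$v(n)\asymp D_n/n,\qquad v(n)-v(n+1)\asymp D_n/n^2,\qquad R_n-v(n)\preceq\sqrt{D_n}/n.$$

*Proof.* The upper bound on $M_j$ follows from (2). For a small constant $c$, (Z) provides at least $\Gamma_n^a$ nodes with $c/\Gamma_n\le p\le1/(2\Gamma_n)$. Each has $q_n(p)\ge1/2$, which gives the lower bound. Next, $v(n)=\gamma(n+1)M_1(n)$ and
$$v(n)-v(n+1)=\big(\gamma(n+1)-\gamma(n+2)\big)M_1(n)+\gamma(n+1)\gamma(n+2)M_2(n).$$
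Finally, Rosenthal's inequality (Lemma 4) bounds $\|R_n-v(n)\|_r$ by $C_r\gamma(n+1)(M_2^{1/2}+M_r^{1/r})$. ∎

**Lemma 2.** *For $i=1,2$ and $n\ge t_0$, we have $\hat R_n^{(i)}-v(n)\preceq\varepsilon_i(n)v(n)$.*

*Proof.* **(1) Good–Turing estimator.** Let $q_n^{(s)}$ be $q_n$ without its $s$-th factor. Then $\mathbb EH_n=\sum_u\sum_{s\leq n}\gamma(s)p\,q_n^{(s)}(p)$, and $0\le q_n^{(s)}-q_n\le pe^{1-p\Gamma_n}$. By (2), the relative bias is $O(1/G_n)$. Since $H_n$ is a sum of independent indicators with mean of order $D_n$, we have $H_n-\mathbb EH_n\preceq\sqrt{D_n}$.

**(2) Bias of the polynomial estimator.** Put $\phi(z)=\sum_up(u)e^{-zp(u)}$. For $n'<s\le n+1$ and $z\in[\Gamma_{s-1},\Gamma_s]$, (2) and (3) give
$$\mathbb EY_s/\gamma(s)=M_1(s-1)=\phi(z)+O(G_n^{a-2}).$$
The function $\phi$ is analytic and bounded by $\lambda$ in the right half-plane. Also $\Gamma_{n'}\ge\Gamma_n/3$, because $\gamma$ is non-increasing. By Cauchy's estimates, the Taylor polynomial of degree $d-1$ at the midpoint of $[\Gamma_{n'},\Gamma_n]$ approximates $\phi$ on this interval within $2\lambda2^{-d}\le CG_n^{a-2}$. By (1), $\Phi_d$ reproduces that polynomial and $\int|\Phi_d|\le d$. The relative bias is therefore $O(d/G_n)$.

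**(3) Its deviations.** The estimator is a sum of independent contributions, one per node. Since $x_s-x_{s-1}\le C/n$, (1) bounds both $\max|\omega_s|$ and $\sum\omega_s^2$ by $Cd^2/n$. Each contribution is thus at most $Cd^2/n$ in absolute value. Their second moments sum to at most $\sum_s\omega_s^2v(s-1)\le Cd^2D_n/n^2$. Lemma 4 concludes. ∎

### 4.2 Theoretical guarantees

Informally, a relative error $\varepsilon$ misallocates $\varepsilon m$ selections per influencer, each at a cost of $\varepsilon D/m$. The first theorem makes this precise.

**Theorem 1.** *Let $\varepsilon$ be one of $\varepsilon_1,\dots,\varepsilon_4$. Suppose that for all $k$ and $j$,*
$$\xi_{k,j}:=\max_{t_j\le n<t_{j+1}}|\beta_{k,n}-v_k(t_j)|\preceq\varepsilon(t_j)v_k(t_j).$$
*Then Algorithm 1 has regret at most $CK\varepsilon(m)^2D$.*

Lemma 2 gives the hypothesis for $\hat R^{(2)}$ directly. For GT-Greedy, $\gamma(n+1)/\Gamma_n$ changes by a factor $1+O(\varepsilon_1(t_j))$ between checkpoints. Meanwhile $H_n$ changes by at most the number of nodes whose first or second activation falls in that interval. By (2), this is a sum of independent indicators with mean $O(D_{t_j}^{1/2})$. So the hypothesis holds again, and we obtain the upper bounds in the next theorem.

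**Theorem 2 (Known fatigue).** *The minimax regret is of order $K$ with full feedback, and of order $K\log^2D$ with first-activation feedback. Both lower bounds hold with $\gamma_k(s)=s^{-\kappa}$ for all $k$.*

For audiences with an exact power-law tail, the regret of GT-Greedy converges. Its limit does not depend on the audiences' relative sizes.

**Theorem 3 (Limiting regret).** *Fix an admissible instance without fatigue. Suppose that, for each $k$, $x^a\#\{u\in A_k:p(u)\ge x\}$ has a positive limit as $x\to0$. As $N\to\infty$, the regret of GT-Greedy tends to*
$$(K-1)\,\frac{2-a}{2(1-a)}.$$

For example, with two influencers and $a=1/2$, the reach grows like $\sqrt N$ and the expected loss tends to one and a half users. Theorems 1 and 3 are proved in Appendix B, and the lower bounds in Appendix C.

## 5 OIMP with unknown fatigue

### 5.1 Model adaptation

**Problem 2.** This is Problem 1, except that the functions $\gamma_k$ are only known to satisfy (F).

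With full feedback, recent spread sizes measure fatigue without being affected by depletion. Let $X_n=\sum_{s\le n}|S_s|$, and let $\bar S_n$ be the average size of the last $\lceil nG_n^{-1/3}\rceil$ spreads. With $0/0=0$, we use
$$\hat R_n^{(3)}=\bar S_nH_n/X_n .$$
With first activations only, let $\hat R^{(4)}_n$ be the average of the last $\lceil nD_n^{-1/3}\rceil$ values $Y_s$.

**Lemma 3.** *For $i=3,4$ and $n\ge t_0$, we have $\hat R_n^{(i)}-v(n)\preceq\varepsilon_i(n)v(n)$.*

*Proof.* Let $w$ be the window length. By Lemma 1, $w\hat R_n^{(4)}$ is a sum of independent indicators with mean $wv(n)(1+O(w/n))\asymp D_n^{2/3}$. Its relative bias and deviation are both $O(D_n^{-1/3})$.

Likewise, by (F), $w\bar S_n$ is a sum of independent indicators with mean $w\lambda\gamma(n+1)(1+O(w/n))\asymp G_n^{2/3}$. Together with Lemmas 2 and 4, this gives
$$\bar S_n=\lambda\gamma(n+1)(1+\eta_1),\quad H_n=\Gamma_nM_1(n)(1+\eta_2),\quad X_n=\lambda\Gamma_n(1+\eta_3),$$
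with each $\eta_l\preceq\varepsilon_3(n)$. If $\eta_3\ge-1/2$, the relative error is at most $2(|\eta_1|+|\eta_2|+|\eta_3|+|\eta_1\eta_2|)$. The opposite event has probability at most $e^{-cG_n}$ by Chernoff's bound. It contributes negligibly, because $0\le\hat R^{(3)}_n\le\bar S_n$. ∎

### 5.2 Theoretical guarantees

**Theorem 4 (Unknown fatigue).** *In Problem 2, the minimax regret is of order $K(1+D/G^{2/3})$ with full feedback, and of order $KD^{1/3}$ with first-activation feedback.*

The upper bounds follow from Lemma 3 and Theorem 1. The lower bounds are in Appendix C. Since $D/G^{2/3}=G^{a-2/3}$, there is a threshold: with full feedback, not knowing the fatigue costs only a constant factor if and only if $a\le2/3$.

## 6 Other related work

Bubeck et al. [3] prove that the greedy oracle is optimal for disjoint supports. They also point out a *restoring property*: a poor choice leaves better opportunities for later. Our bounds quantify this effect for audiences that are never exhausted. Their regret bound, like the worst-case bounds for rotting bandits [9, 14], needs no power law. Ayed et al. [1] study the minimax risk of Good–Turing in the independent-activation model with full feedback, and Iacob et al. [6] add contexts to OIMP.

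Observing only first occurrences is standard in software reliability. Miller [10] showed that the resulting discovery rate is completely monotone, and Miller and Sofer [11] used this to estimate it. Nayak [12] proposed recording the repeats as well.

Brown and Grabovsky [2, Theorem 4.1] prove that a function in the unit ball of the half-plane Hardy space, with norm $\epsilon$ in $L^2(0,1)$, can be of order $\epsilon|\log\epsilon|$ at the point $1$, and no larger. This is the deterministic counterpart of the logarithm in Theorem 2.

The ratio $H_n/X_n$ is the usual sample-coverage statistic for capture probabilities that vary over time [4]. Polynomial kernels and lower bounds by many independent tests are standard tools of nonparametric statistics [15].

## 7 Conclusion

Repeated activations earn no reward, but they reveal both depletion and fatigue. On power-law audiences, they reduce the regret by a factor of order $\log^2D$ when fatigue is known, and $\min\{D^{1/3},(G/D)^{2/3}\}$ when it is not.

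These results concern disjoint supports and many trials per influencer. Apart from GT-Greedy, the policies are tuned with $a$ and $\kappa$. The lower bounds of Theorem 4 use fatigue functions that differ between influencers.

## A Useful lemmas

**Lemma 4 (Rosenthal [13]).** *For independent $X_u$ and $r\ge2$,*
$$\Big\|\sum_u(X_u-\mathbb EX_u)\Big\|_r\le C_r\Big[\Big(\sum_u\mathbb EX_u^2\Big)^{1/2}+\Big(\sum_u\mathbb E|X_u|^r\Big)^{1/r}\Big].$$
*If all $|X_u|\le x$, the second term may be replaced by $x$.*

The same inequality holds for sums over a marked Poisson process, with integrals against its intensity on the right.

Draw all spreads in advance. A *slot* $i=(k,n)$, $n\geq0$, stands for the $(n+1)$-th selection of $k$. Write $R_i=R_{k,n}$ and $v_i=v_k(n)$. A policy uses a random set $I$ of $N$ slots, of which $N_k$ belong to $k$.

Whether a slot is used is decided before its spread is seen, so the expected reach is $\mathbb E\sum_{i\in I}R_i$. By monotonicity, the greedy oracle collects the $N$ largest $R_i$. Hence the regret is $\mathbb E\mathcal R$, where
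$$\mathcal R=\max_{|J|=N}\sum_{i\in J}R_i-\sum_{i\in I}R_i .$$

Let $I^*$ consist of $N$ slots with the largest $v_i$, of which $n_k^*$ belong to $k$. Let $\tau$ be the $(N+1)$-th largest $v_i$, and put $\Delta_i=|v_i-\tau|$. For $|J|=N$, define
$$\mathcal L(J)=\sum_{I^*}v_i-\sum_Jv_i=\sum_{J\triangle I^*}\Delta_i .$$
Since $Km\le N<K(m+1)$,
$$\min_kv_k(m)\le\tau\le\max_kv_k(m).\tag4$$
Lemma 1 then gives $\tau\asymp D/m$, $n_k^*\asymp m$, and
$$\Delta_{k,n}\ge\begin{cases}c\,(|n-n_k^*|-1)D/m^2&\text{if }n_k^*/2\le n\le2n_k^*,\\ c\max(v_k(n),\tau)&\text{otherwise.}\end{cases}\tag5$$
For nonnegative random variables $e_i$, put $\Psi(e)=\sum_ie_i\mathbf 1\{2e_i\ge\Delta_i\}$.

**Lemma 5.** *Let $\varepsilon$ be one of $\varepsilon_1,\dots,\varepsilon_4$. If $e_{k,0}\preceq1$ and $e_{k,n}\preceq\varepsilon(n)v_k(n)$ for $n\geq1$, then $\|\Psi(e)\|_2\le CK\varepsilon(m)^2D$.*

*Proof.* Each term is at most $\min(e_i,4e_i^3/\Delta_i^2)$. Fix $k$, write $\varepsilon=\varepsilon(m)$, and sum the $L^2$ norms using (5).

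- The slots within $\varepsilon m$ of $n_k^*$ contribute at most $C\varepsilon m\cdot\varepsilon D/m$.
- The other slots in $[n_k^*/2,2n_k^*]$ contribute at most $C\varepsilon^3Dm\sum_{j\ge\varepsilon m}j^{-2}\le C\varepsilon^2D$.
- Since $\varepsilon(n)^3\le C/D_n$, the later slots contribute at most $C\tau^{-2}\sum_{n>2n_k^*}D_n^2/n^3\le C$.
- The earlier slots contribute at most $C+C\sum_{1\le n\le n_k^*}\varepsilon(n)^3D_n/n$. This is bounded for $\varepsilon_1,\varepsilon_2,\varepsilon_3$, and is $O(\log m)=O(D^{1/3})$ for $\varepsilon_4$.

As $\varepsilon^2D\ge1$, the lemma follows. ∎

**Lemma 6.** *There is a random variable $\Psi_0\geq0$ with $\|\Psi_0\|_2\le CK$ such that*
$$\tfrac12\mathcal L(I)-\Psi_0\le\mathcal R\le\tfrac32\mathcal L(I)+2\Psi_0 .$$
*The oracle's set $J$ satisfies $\mathcal L(J)\le2\Psi_0$.*

*Proof.* Take $\Psi_0=\Psi(e)$ with $e_i=|R_i-v_i|$, and apply Lemmas 1 and 5. For every $J$ of size $N$,
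$$\Big|\sum_{I^*}R_i-\sum_JR_i-\mathcal L(J)\Big|\le\sum_{J\triangle I^*}e_i\le\tfrac12\mathcal L(J)+\Psi_0 .$$
For the oracle's set, this gives $0\le\sum_JR_i-\sum_{I^*}R_i\le\Psi_0-\frac12\mathcal L(J)$. Combine it with the case $J=I$. ∎

From now on put $h=m/\sqrt D$ and $\sigma=\sqrt D/m$, so that $h\sigma=1$. By (5), for fixed $\Lambda\geq1$ and large $m$, an influencer with $|N_k-n_k^*|>\Lambda h$ contributes at least $c\Lambda^2$ to $\mathcal L(I)$.

**Lemma 7.** *Fix $\Lambda$, and let $m\to\infty$ with $n^*\asymp m$. Uniformly over $|n-n^*|\le\Lambda h$,*
$$R_n-v(n)=R_{n^*}-v(n^*)+o_P(\sigma).$$
*Without fatigue, the same holds with $H_n/n$ in place of $R_n$.*

*Proof.* In this range, $R_n-R_{n+\ell}$ has two parts. One is $R_n$ times a deterministic factor of size $O(\ell/m)$, due to fatigue. The other is $\gamma(n+\ell+1)\sum p(u)$, summed over the nodes first activated in between. By Lemma 1 with $j=3$, the variance of the increment is $O(\ell D/m^3)=o(\sigma^2)$.

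Chebyshev's inequality proves the claim on a grid of mesh $\lceil\eta h\rceil$, for any fixed $\eta>0$. Monotonicity of $R_n$ extends it between grid points with an additional error $C\eta\sigma$. Now let $\eta\to0$.

The count $H_n$ is the number of nodes activated at least once minus the number activated at least twice. Both are monotone. Their increments over $\ell$ selections are sums of independent indicators with mean $O(\ell D/m)$. The same argument shows that $H_n-\mathbb EH_n$ varies by $o_P(\sqrt D)$ over the range. It remains to note that $H_{n^*}-\mathbb EH_{n^*}=O_P(\sqrt D)$, that $n/n^*\to1$, and that $\mathbb EH_n/n=v(n-1)=v(n)+o(\sigma)$. ∎

## B Analysis of the regret of the greedy algorithm

**Proof of Theorem 1.** Set $\beta_{k,n}=\infty$ for $n<t_0$, and let $B_{k,n}=\min_{s\le n}\beta_{k,s}$. Then
$$B_{i'}\ge B_i\qquad\text{for all }i'\in I,\ i\notin I.\tag6$$
Indeed, $B_{i'}$ was the winning index at some trial. At that trial, the owner of the unused slot $i$ had an index of at least $B_i$.

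Put $e_i=(v_i-B_i)_+$ for $i\in I^*$, and $e_i=(B_i-v_i)_+$ otherwise. Slots with $n<t_0$ belong to $I^*$ and have $e_i=0$. Match $I^*\setminus I$ with $I\setminus I^*$. By (6), a matched pair satisfies
$$\Delta_i+\Delta_{i'}=v_i-v_{i'}\le2\max(e_i,e_{i'}).$$
Therefore $\mathcal L(I)\le2\Psi(e)$.

We now check the hypothesis of Lemma 5. Fix $k$, let $t_j\le n<t_{j+1}$, and put $x=\varepsilon(n)v(n)$. Outside $I^*$, we have $e_{k,n}\le\xi_j+v(t_j)-v(n)\preceq x$.

Inside $I^*$, we have $n\le Cm$ and $e_{k,n}\le\max_{l\le j}(\xi_l-g_l)_+$, where $g_l=v(t_l)-v(t_j)$. Hence
$$\mathbb Ee_{k,n}^r\le\mathbb E\xi_j^r+\sum_{l<j}\mathbb E\xi_l^{2r}/g_l^r .$$
If $t_l\ge t_j/2$, then $\xi_l\preceq x$ and $g_l\ge c(j-l)x$. These terms sum to at most $C_rx^r$.

If $t_l<t_j/2$, then $g_l\ge cv(t_l)$, and the term is at most $C_r\varepsilon(t_l)^{2r}v(t_l)^r$. On $[t_0,Cm]$, both $\varepsilon$ and $v$ vary by factors polylogarithmic in $m$. This interval contains at most $(\log m)^C/\varepsilon(m)$ checkpoints. These terms therefore sum to at most
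$$(\log m)^{C_r}\varepsilon(m)^{r-1}x^r\le C_r'x^r .$$

Lemmas 5 and 6 now bound both $\|\mathcal L(I)\|_2$ and $\|\mathcal R\|_2$ by $CK\varepsilon(m)^2D$. ∎

**Proof of Theorem 3.** By the preceding proof and Lemma 6, $\mathcal R$ is bounded in $L^2$, and $\mathcal L=O_P(1)$ for both the policy and the oracle. Both therefore select $k$ a number of times equal to $n_k^*+O_P(h)$. Put
$$W_k=R_{k,n_k^*}-\beta_{k,n_k^*},\qquad\rho_k=v_k(n_k^*)-v_k(n_k^*+1)\asymp\sigma^2 .$$
The slope of $v_k$ is $-M_2$, and $M_2(n)-M_2(n+1)=M_3(n)$. So within $O(h)$ of $n_k^*$, the slope is $-\rho_k(1+o(1))$.

**(1) The final indices agree.** Apply Chebyshev's inequality to the events $\xi_l\ge(v_k(t_l)-\tau)/2$, for checkpoints $t_l\le n_k^*-\Lambda h$. By (5), those with $t_l\geq n_k^*/2$ have total probability at most $C\sum_{i\ge0}(\Lambda+i)^{-2}$. The others have total probability at most $(\log m)^C\varepsilon_1(m)=o(1)$. Except with probability $C/\Lambda+o(1)$, all indices before $n_k^*-\Lambda h$ thus exceed $\tau+c\Lambda\sigma$.

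By Lemma 7, $\beta_{k,N_k}=\tau+O_P(\sigma)$. Hence the minimum defining $B_{k,N_k}$ is attained within $O_P(h)$ of $n_k^*$. There the index is decreasing up to $o_P(\sigma)$, so $B_{k,N_k}=\beta_{k,N_k}+o_P(\sigma)$. For any $k$ and $l$, (6) gives
$$B_{l,N_l}\le\beta_{k,N_k-1}=\beta_{k,N_k}+o_P(\sigma).$$
All final indices therefore equal a common value $\beta$, up to $o_P(\sigma)$.

**(2) Quadratic expansion.** By Lemma 7, uniformly for $y=O(h)$,
$$R_{k,N_k+y}=\beta+W_k-\rho_ky+o_P(\sigma).$$
Changing the allocation by integers $y_k=O(h)$ with zero sum thus gains $\sum_k(W_ky_k-\rho_ky_k^2/2)+o_P(1)$. The oracle's change and the real maximizer of this quadratic are both $O_P(h)$, and rounding costs $o_P(1)$. Consequently
$$\mathcal R=\frac12\left[\sum_k\frac{W_k^2}{\rho_k}-\frac{(\sum_kW_k/\rho_k)^2}{\sum_k1/\rho_k}\right]+o_P(1).\tag7$$
Both $\mathcal R$ and the bracket are bounded in $L^2$, so the remainder also tends to zero in mean.

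**(3) Moments.** The $W_k$ are independent. With $n=n_k^*$, a node contributes $p$ to $W_k$ with probability $(1-p)^n$, and $-1/n$ with probability $np(1-p)^{n-1}$. Hence $\mathbb EW_k=-M_2(n-1)=o(\sigma)$, and
$$\operatorname{Var}W_k=M_2(n)+M_1(n-1)/n+o(\sigma^2).$$
Let $\chi_k$ be the limit in the hypothesis. The standard Abelian estimate [7], obtained by integration by parts, is
$$M_j(n)\sim\chi_ka\,n^{a-j}\int_0^\infty x^{j-a-1}e^{-x}\,dx .$$
Thus $nM_2/M_1\to1-a$. Since $\rho_k=M_2(n)$, we get $\operatorname{Var}W_k\sim\rho_k\frac{2-a}{1-a}$. The expectation of the bracket in (7) therefore tends to $(K-1)\frac{2-a}{1-a}$. ∎

## C Lower bounds

We bound the regret averaged over random instances. A *type* of influencer consists of:

- a fatigue function satisfying (F);
- base nodes with probabilities $i^{-1/a}$, $i\geq1$;
- possibly, extra nodes whose probabilities form a Poisson process with $\mathbb E\sum p^a\le1/50$.

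Extra nodes receive independent uniform labels in $[0,1]$. We condition each influencer on its extra nodes satisfying $\sum p^a\le1$. Then at most $x^{-a}$ extra nodes have $p\ge x$, so (Z) holds. The conditioning changes the law by at most $1/50$ in total variation.

Define $v$ as the mean of $R_n$ before conditioning. The mean counting measure satisfies (Z), so the proofs of Lemmas 1 and 7 apply with sums replaced by integrals. Conditioning at most doubles moments, so Lemma 6 also applies.

**Lemma 8.** *For every $C_1$ there is $C_2$ with the following property. Let $+$ and $-$ be two types, and let $\ell\le m/4$ be an integer. Suppose that $C_2\le\delta m\le\ell/C_2$ and*
$$\delta D/m\le v_+(n)-v_-(n)\le C_1\delta D/m\qquad\text{for }|n-m|\le\ell .$$
*Suppose also that the information available about an influencer after $m+\ell$ selections has laws within total variation $1/4$ under the two types. Then the minimax regret is at least $cK\delta^2D-CK$.*

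*Proof.* Pair the influencers. Independently in each pair, assign the two types in random order. Any unpaired influencer has type $+$. The threshold $\tau$ does not depend on the assignment, and $v_-(m)\le\tau\le v_+(m)$ by (4).

Let $n_\pm=\min\{n:v_\pm(n)\le\tau\}$. By Lemma 1, $|n_\pm-m|\le CC_1\delta m+1<\ell$. Moreover,
$$v_+(n_+)\le\tau<v_-(n_--1)\le v_+(n_--1)-\delta D/m,$$
so $n_+-n_-\ge c\delta m$. Put $\bar n=\lfloor(n_++n_-)/2\rfloor$. Call it a *mistake* to select a $+$ influencer at most $\bar n$ times, or a $-$ influencer more than $\bar n$ times. By the slope bound in Lemma 1, each mistake contributes at least $c\delta^2D$ to $\mathcal L(I)$.

For a pair $(k,l)$, let $E$ be the event that $k$ receives an $(\bar n+1)$-th selection while $l$ has had at most $\bar n$. It depends on this pair only through the first $\bar n$ selections of each member. Its probabilities under the two orders therefore differ by at most $1/2$.

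If $k$ has type $-$, then $E$ implies a mistake. If $k$ has type $+$, then the complement of $E$ does. So each pair has a mistake with probability at least $1/4$, and Lemma 6 concludes. ∎

### C.1 Known fatigue, first activations

Take $\gamma(s)=s^{-\kappa}$, $d=\lfloor c_0\log D\rfloor$, $\ell=\lceil m/d^3\rceil$ and $\Gamma=\Gamma_{m+\ell}\geq G$. With $y=e^{-z/\Gamma}$, define
$$f(z)=\frac y{d^2}\,\Phi_d\Big(\frac{1-y}{1-1/e}\Big)=\sum_{j=1}^df_je^{-jz/\Gamma}.$$
By (1), this is a polynomial in $y$ of degree $d$, bounded by $1$ on $[1/e,1]$. By the classical inequalities of Bernstein and Markov, such a polynomial is at most $C^d$ on the unit circle, and its derivative is at most $Cd^2$ on the interval. For small $c_0$, we therefore have
$$\sum_j|f_j|\le D^{1/4},\qquad\max_{[0,\Gamma]}|f'|\le\frac{Cd^2}\Gamma,\qquad f(\Gamma)=\frac1e,\qquad\int_0^\Gamma f^2\le\frac{C\Gamma}{d^2}.$$

Let $\theta=\eta d\sqrt D$, where $\eta$ is a small constant. For $1\le j\le d$, type $\pm$ has a Poisson number of extra nodes of probability $j/\Gamma$, with mean
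$$\frac D{100}\mathbf 1\{j=1\}+\frac\theta j\big(|f_j|\pm f_j\big).$$
For large $m$, $\mathbb E\sum p^a\le1/100+2\eta dD^{-1/4}\le1/50$, as required.

Before conditioning, the numbers of extra nodes first activated at the selections $n+1$ are independent Poisson variables. For $n\le m+\ell$, their means satisfy $\mu_\pm(n)\ge cD\gamma(n+1)/\Gamma$ and
$$v_+(n)-v_-(n)=\mu_+(n)-\mu_-(n)=\frac{2\theta\gamma(n+1)}\Gamma\sum_jf_jq_n(j/\Gamma).$$
By (3) and the bound on $f'$, the last sum equals $f(z)+O(d^2G^{-3/4})$ for every $z\in[\Gamma_n,\Gamma_{n+1}]\cap[0,\Gamma]$.

For $|n-m|\le\ell$, this is $1/e+O(1/d)$. The gap condition of Lemma 8 thus holds with $\delta\asymp\theta/D$. Also $\delta m\to\infty$ and $\delta m=o(\ell)$.

The Kullback–Leibler divergence between the two sequences of Poisson counts is at most
$$\sum_{n<m+\ell}\frac{(\mu_+(n)-\mu_-(n))^2}{\mu_-(n)}\le\frac{C\theta^2}D\Big(\frac1\Gamma\int_0^\Gamma f^2+d^4G^{-3/2}\Big)\le C\eta^2 .$$
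The base nodes add independent noise with the same law under both types. By Pinsker's inequality, the total variation after conditioning is at most $C\eta+2/50\le1/4$. Lemma 8 gives regret at least $cK\eta^2d^2-CK$, which is of order $K\log^2D$. ∎

### C.2 Known fatigue, full feedback

Here the term $-CK$ in Lemma 8 is too large, so we use the oracle's knowledge of the unseen nodes. Give every influencer the fatigue $s^{-\kappa}$ and a Poisson$(D/100)$ number of extra nodes of probability $1/G$. The conditioning event now has probability $1-o(1)$, and $n_k^*\in\{m,m+1\}$.

We may assume that the policy has average regret at most $K$. Then $\mathbb E\mathcal L(I)\le CK$ by Lemma 6. Pair the influencers, and take a large constant $\Lambda$. By Markov's inequality, in at least half of the pairs both members satisfy $|N_k-n_k^*|\le\Lambda h$ with probability at least $0.9$. Fix such a pair $(k,l)$, and remove its conditioning at a cost of $o(1)$ in probability.

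Let $Z_k$ count the extra nodes of $k$ that are absent from its first $2m$ spreads, and define $Z_l$ likewise. By Poisson thinning, $Z_k$ is Poisson with mean of order $D$. It is independent of the $\sigma$-field $\mathcal F$ generated by $Z_l$, the first $2m$ spreads of $k$ and $l$, all the other influencers, and the policy's randomness.

The event $\{N_k,N_l\le2m\}$ belongs to $\mathcal F$. On it, $N_k$ and $N_l$ are $\mathcal F$-measurable, and
$$R_{k,N_k}-R_{l,N_l}=\gamma(N_k+1)Z_k/G+(\text{an }\mathcal F\text{-measurable term}).$$
The coefficient of $Z_k$ is at least $c/m$, and each atom of its law is at most $C/\sqrt D$. For a small constant $\eta$, the difference therefore has absolute value at least $\eta\sigma$ with conditional probability at least $0.9$.

Take $h'=\lceil\eta'h\rceil$, with $\eta'$ a sufficiently small constant. By Lemmas 1 and 7, with probability $1-o(1)$, neither potential falls by more than $\eta\sigma/4$ over any $h'$ consecutive selections within $(\Lambda+2)h$ of $m$.

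All these events hold together with probability at least $1/2$. On them, moving $h'$ selections to the member with the larger final potential gains at least $h'\eta\sigma/2\ge\eta\eta'/2$. Gains in different pairs add, so $\mathbb E\mathcal R\ge cK$. This completes the proof of Theorem 2. ∎

### C.3 Unknown fatigue

Use only the base nodes. For a small constant $\eta$ and an integer $\ell$ with $\ell\to\infty$ and $\ell=o(m)$, let
$$\gamma_+(s)=\tfrac34s^{-\kappa},\qquad\gamma_-(s)=(1-\zeta(s))\gamma_+(s),\qquad\zeta(s)=\frac\eta m\min\{\ell,(s-m+2\ell)_+\}.$$
Both functions satisfy (F). For $|n-m|\le\ell$,
$$v_+(n)-v_-(n)=\frac{\eta\ell}mv_+(n)-\gamma_-(n+1)\big(M_1^-(n)-M_1^+(n)\big).$$
Changing the factors of $q_n$ one at a time and using (2) gives
$$0\le M_1^-(n)-M_1^+(n)\le CG^{a-2}\sum_{s\le n}\zeta(s)\gamma_+(s)\le C\eta(\ell/m)^2G^{a-1}.$$
The second term of the gap is thus negligible against the first. The gap condition of Lemma 8 holds with $\delta\asymp\eta\ell/m$, and with $C_1$ independent of $\eta$. For small $\eta$ and large $m$, we also have $C_2\le\delta m\le\ell/C_2$.

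Since $\gamma_+(s)p\le3/4$, the divergence of Bernoulli$(\gamma_-(s)p)$ from Bernoulli$(\gamma_+(s)p)$ is at most $4\zeta(s)^2\gamma_+(s)p$. Only $3\ell$ of the first $m+\ell$ selections have $\zeta(s)\ne0$.

**Full feedback.** Summing over all nodes bounds the divergence by $C\eta^2(\ell/m)^3G$. Take $\ell=\lceil mG^{-1/3}\rceil$. Pinsker's inequality and Lemma 8 give regret at least $cKD/G^{2/3}-CK$. The bound $cK$ of Section C.2 also applies, and together they give order $K(1+D/G^{2/3})$.

**First activations.** Reveal even the identities of the newly activated nodes. In the chain rule, only nodes that have not yet been activated contribute, so the divergence is at most
$$\sum_{s\le m+\ell}4\zeta(s)^2\gamma_+(s)M_1^-(s-1)\le C\eta^2(\ell/m)^3D .$$
Take $\ell=\lceil mD^{-1/3}\rceil$. Lemma 8 gives regret at least $cKD^{1/3}-CK$, which is of order $KD^{1/3}$. This completes the proof of Theorem 4. ∎
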